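# Wasserstein Uncertainty from Finitely Many Models: Sharp Bounds on the Number of Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Q-learning for finite ambiguity sets can be applied to Wasserstein uncertainty once each ball is replaced by a finite list of candidate laws. We determine how long this list must be when it is chosen without knowledge of the rewards. Consider $m$ states in $[0,1]^d$ and a ball of order $q\in[1,\infty)$ and radius $\varepsilon\le1$. We show that $m^{O(K)}$ candidates, with $K=(\varepsilon\,\eta^{1/\min\{q,2\}})^{-d}$, reproduce the worst-case expectation of every $[0,1]$-valued payoff up to an error $\eta$. The order of this degree is optimal on fine regular grids, for small $\varepsilon$ and $\eta$, whenever the reference law dominates a fixed multiple of the uniform law. In that setting we determine the logarithm of the optimal number up to constant factors, for bounded and for Lipschitz payoffs. For a fixed radius, the bounds transfer to normalized robust Q-functions, uniformly in the discount factor. An exact representation needs $4^m$ candidates in the worst case, up to polynomial factors.

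**Keywords:** Markov decision processes; model uncertainty; finite ambiguity sets; Wasserstein distance; lower bounds

## 1. Introduction

In a robust Markov decision problem, each state–action pair carries a set of plausible transition laws, and a policy is judged under the least favourable of them. This ambiguity set is often a Wasserstein ball around a reference law. It may also be a finite list of models, each available through a simulator.

Sester and Decker (2024) develop a Q-learning algorithm for finite lists and show that such lists can approximate Wasserstein balls. On $m$ states, their Lemma A.4 keeps those laws in the ball whose probabilities are multiples of $1/n$. Its error bound is proportional to $(m/n)^{1/q}$, so it is informative only for $n\ge m$. The grid to be filtered then has at least $\binom{2m-1}{m}$ elements, and the authors do not claim that the construction is efficient.

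Their algorithm calls every candidate simulator at every iteration. The cost of this approach is therefore governed by the length of the shortest adequate list. Since the learner does not know the reward function, the list has to work for all rewards at once.

To see why a short list may exist, split $m$ equidistant points of an interval into $k$ blocks of equal size. Choose one point in each block and give it mass $1/k$. There are only $(m/k)^k$ such laws, and for $k\ll m$ all are far from the uniform law in total variation. Their average, however, is the uniform law. Hence, for every payoff, one of them is at least as unfavourable as the uniform law. A list need not cover the ball, because only its convex hull matters. We determine how much this observation can save.

### 1.1. Our contribution

Write $s:=\min\{q,2\}$.

1.) For every set of $m$ states in $[0,1]^d$, every reference law and $\varepsilon,\eta\le1$, we construct $m^{O((\varepsilon\eta^{1/s})^{-d})}$ candidates inside the ball. For every payoff they capture a fraction $1-\eta$ of the gap between the nominal and the worst-case expectation. In fixed dimension and at fixed radius and accuracy, the number of candidates is thus polynomial in $m$.

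2.) We prove a matching lower bound, which also applies to candidates outside the ball. It holds on regular grids, for reference laws that dominate a fixed multiple of the uniform law, when the radius, the error and the ratio of mesh to radius are small. One formula describes bounded payoffs, Lipschitz payoffs and the transition to exponentially many candidates.

3.) For a fixed radius and candidates inside the balls, we transfer both bounds to the normalized robust Q-function, with constants independent of the discount factor.

4.) We show that the largest possible number of vertices of a Wasserstein ball on $m$ states is $4^m$, up to polynomial factors.

### 1.2. Related work

Robust dynamic programming goes back to Iyengar (2005) and Nilim and El Ghaoui (2005). Wasserstein balls are usually handled through duality (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023). See Neufeld and Sester (2024) for Q-learning and Zhong and Ye (2026) for planning. These methods do not enumerate candidates, and our lower bounds do not restrict them.

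The closest result is Lemma A.4 of Sester and Decker (2024). We use their remark that only convex hulls matter, and their device of returning to the ball by mixing with its centre. General polytope approximation (Bronshtein and Ivanov, 1975) gives bounds exponential in the dimension of the body, which here is $m-1$. Schnitzer et al. (2025) exhibit total variation balls with at least $\binom m{m/2}$ vertices. Owhadi and Scovel (2017) and Yue et al. (2022) bound the number of atoms of extreme or worst-case laws by that of the centre plus a constant. We count the laws themselves. We are not aware of earlier matching bounds for this number.

The exponent $s/d$ is known from empirical optimal transport (Chizat et al., 2020; Manole and Niles-Weed, 2024). For $d\ge5$ and a fixed radius, those rates combined with Maurey's sampling argument (Pisier, 1981) could replace our Lemma A.3. That lemma has a short direct proof, covers every dimension, and gives the optimal dependence on the radius for every $q$.

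Counting optimal assignments by the sizes of their fibres is familiar from subdivisions of products of simplices (Develin and Sturmfels, 2004; Postnikov, 2009). Gordon and Petrov (2017) obtain related face counts for the Lipschitz polytope.

### 1.3. Structure

Section 2 specifies the problem, Section 3 states the results, and Section 4 gives examples. Appendix A contains the auxiliary results and the proofs.

## 2. Setting and specification of the problem

### 2.1. Setting

Let $\mathcal X\subset[0,1]^d$ have $m\ge2$ elements, and let $\mathcal M_1(\mathcal X)$ be the set of laws on $\mathcal X$. Fix $q\in[1,\infty)$ and put $s:=\min\{q,2\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|U\|_{L^q}:=(\mathbb E\|U\|^q)^{1/q}$ for a random vector $U$. The distance $W_q(\mathbb P,\mathbb P')$ is the minimum of $\|Y-Z\|_{L^q}$ over all pairs with $Y\sim\mathbb P$ and $Z\sim\mathbb P'$.

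Given a reference law $\widehat{\mathbb P}$ and a radius $\varepsilon>0$, set
$$
\mathcal B:=\{\mathbb P\in\mathcal M_1(\mathcal X)\mid W_q(\mathbb P,\widehat{\mathbb P})\le\varepsilon\}.
$$
For a nonempty compact set $\mathcal F\subset\mathcal M_1(\mathcal X)$ and a payoff $g:\mathcal X\to\mathbb R$, let
$$
\underline{\mathbb E}_{\mathcal F}[g]:=\min_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[g].
$$
We write $\operatorname{Lip}(g)$ for the Lipschitz constant of $g$, and $\operatorname{osc}(g):=\max g-\min g$.

### 2.2. Specification of the approximation problem

For $L\in[1/\varepsilon,\infty]$, let $\mathcal G_L$ be the set of all $g:\mathcal X\to[0,1]$ with $\operatorname{Lip}(g)\le L$. The choice $L=\infty$ imposes no regularity.

**Definition 2.1.** $N(\eta,L)$ is the least cardinality of a set $\mathcal F\subset\mathcal M_1(\mathcal X)$ such that
$$
\big|\underline{\mathbb E}_{\mathcal F}[g]-\underline{\mathbb E}_{\mathcal B}[g]\big|\le\eta\qquad\text{for all }g\in\mathcal G_L. \tag{2.1}
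$$

For $\varepsilon,\eta\in(0,1]$, our bounds involve the two numbers
$$
K:=\min\big\{m,(\varepsilon\eta^{1/s})^{-d}\big\},\qquad M:=\min\big\{m,(L/\eta)^d\big\}. \tag{2.2}
$$
They satisfy $1\le K\le M$. The matching lower bounds require that the reference law fills the cube.

**Assumption 2.2.** We have $\mathcal X=\{h,2h,\dots,1\}^d$ with $1/h\in\mathbb N$. For some $\kappa\in(0,1]$ we have $\widehat{\mathbb P}(y)\ge\kappa/m$ for all $y\in\mathcal X$.

### 2.3. Dynamic programming

Let $A$ be a finite action set, $\alpha\in(0,1)$ a discount factor and $r:\mathcal X\times A\times\mathcal X\to[0,1]$ a reward function. For nonempty compact ambiguity sets $\mathcal F(x,a)$, define
$$
\mathcal H^{\mathcal F}Q(x,a):=\underline{\mathbb E}_{\mathcal F(x,a)}\Big[r(x,a,\cdot)+\alpha\max_{b\in A}Q(\cdot,b)\Big].
$$
This operator is an $\alpha$-contraction in the supremum norm. Its fixed point $Q^{\mathcal F}$ is the robust Q-function. We write $Q^*$ when the ambiguity sets are the balls $\mathcal B(x,a)$ of radius $\varepsilon$ around reference laws $\widehat{\mathbb P}(x,a)$.

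## 3. The number of candidate models

### 3.1. A construction and its optimality

Our first result needs no assumption on the reference law or on the payoff.

**Theorem 3.1.** Let $\eta\in(0,1]$ and
$$
k:=\min\Big\{m,\ \big\lceil\sqrt d\,(q^2/\eta)^{1/s}/\varepsilon\big\rceil^d\Big\}.
$$
There is a set $\mathcal F\subset\mathcal B$ with $|\mathcal F|\le(4m/k)^{4k}$ such that, for all $g:\mathcal X\to\mathbb R$,
$$
0\le\underline{\mathbb E}_{\mathcal F}[g]-\underline{\mathbb E}_{\mathcal B}[g]\le\eta\,\big(\mathbb E_{\widehat{\mathbb P}}[g]-\underline{\mathbb E}_{\mathcal B}[g]\big).
$$

Equivalently, the convex hull of $\mathcal F$ contains $(1-\eta)\mathcal B+\eta\widehat{\mathbb P}$. Our main result extends the construction to Lipschitz payoffs and shows that it is optimal.

**Theorem 3.2.** Let $\varepsilon,\eta\in(0,1]$ and $L\in[1/\varepsilon,\infty]$, and let $K,M$ be given by (2.2).

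(i) There is $C=C(d,q)$ such that
$$
\log N(\eta,L)\le C\,K\log(2M/K),
$$
and this bound is achieved by a subset of $\mathcal B$.

(ii) There are $c,c_0>0$, depending only on $d,q,\kappa$, with the following property. If Assumption 2.2 holds and $\max\{\varepsilon,\eta,h/\varepsilon\}\le c_0$, then
$$
\log N(\eta,L)\ge c\,K\log(2M/K).
$$

The formula reflects the choice of about $K$ atoms among $M$ locations that the payoffs can distinguish.

For (i), we group the transported mass by the midpoint of its origin and destination, and send each group to one randomly chosen destination. This preserves all expectations on average. By symmetry, it does not increase the transport cost to first order.

For (ii), we hide one narrow well of low payoff in each of about $K$ cells. A background payoff fixes the order of the marginal price of transport. At that price, a nearly worst-case law must find a fixed fraction of the wells. A single law does so for very few arrangements of the wells.

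**Remark 3.3 (On the implementation).** Each candidate in Theorem 3.1 is simulated by drawing once from $\widehat{\mathbb P}$ and applying one of at most three maps $\mathcal X\to\mathcal X$, chosen at random. The maps come from a list of solutions of assignment problems, which does not depend on $\widehat{\mathbb P}$. The mixing probabilities do depend on $\widehat{\mathbb P}$, through the expected transport costs of the maps.

### 3.2. Bounds for the robust Q-function

**Theorem 3.4.** Let $\varepsilon,\eta\in(0,1]$, and let $K$ be given by (2.2).

(i) For arbitrary reference laws there are sets $\mathcal F(x,a)\subset\mathcal B(x,a)$ with
$$
\log|\mathcal F(x,a)|\le C(d,q,\varepsilon)\,K\log(2m/K)
$$
such that, for every $\alpha\in(0,1)$,
$$
(1-\alpha)\,\|Q^{\mathcal F}-Q^*\|_\infty\le\eta\qquad\text{for all rewards with values in }[0,1]. \tag{3.1}
$$

(ii) There are $c',c_0'>0$, depending only on $d,q,\kappa$, with the following property. Let Assumption 2.2 hold, let $\widehat{\mathbb P}(x,a)=\widehat{\mathbb P}$ for all $(x,a)$, and let $\max\{\varepsilon,\eta,h/\varepsilon\}\le c_0'$. If finite sets $\mathcal F(x,a)\subset\mathcal B$ satisfy (3.1) for some $\alpha\in(0,1)$, then
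$$
\max_{x,a}\log|\mathcal F(x,a)|\ge c'K\log(2m/K).
$$

**Remark 3.5 (Computational cost).** Fix $d$, $q$ and a small radius. By (i), the algorithm of Sester and Decker (2024) can be run on an $\eta$-accurate model with $m^{O(\eta^{-d/s})}$ simulator calls per iteration. By (ii), on fine grids no other choice of candidates inside the balls improves the order of this exponent. In particular, no such list has length polynomial in both $m$ and $1/\eta$.

### 3.3. Exact representation

A list satisfies (2.1) with $\eta=0$ precisely when its convex hull is $\mathcal B$. The shortest such list consists of the vertices of $\mathcal B$.

**Theorem 3.6.**

(i) For all $d,q,\varepsilon$ and $\widehat{\mathbb P}$, the ball $\mathcal B$ has at most $m^2\binom{2m-1}{m}$ vertices.

(ii) Let $q=2$, and let $\widehat{\mathbb P}$ be uniform on $\mathcal X=\{1/m,2/m,\dots,1\}$. For some radius, depending on $m$, the ball has at least $m^{-3}\binom{2m-1}{m}$ vertices.

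## 4. Examples

### 4.1. Bounded and Lipschitz payoffs

Under the hypotheses of Theorem 3.2(ii), the logarithm of the optimal number of candidates has the following orders.

| Payoffs and error | Number of states | Order |
|---|---|---|
| $[0,1]$-valued, error $\eta$ | $m\le(\varepsilon\eta^{1/s})^{-d}$ | $m$ |
| $[0,1]$-valued, error $\eta$ | $m\ge(\varepsilon\eta^{1/s})^{-2d}$ | $\varepsilon^{-d}\eta^{-d/s}\log m$ |
| 1-Lipschitz, error $\xi=\varepsilon\eta$, $q=1$ | $m\ge\xi^{-d}$ | $\xi^{-d}$ |
| 1-Lipschitz, error $\xi=\varepsilon\eta$, $q>1$ | $m\ge\xi^{-d}$ | $\varepsilon^{-d}(\varepsilon/\xi)^{d/s}\log(\varepsilon/\xi)$ |

For the last two rows, divide the payoffs by $\varepsilon$ and take $L=1/\varepsilon$. No restriction on their range is needed. Indeed, the proof of Theorem 3.2(i) uses the range only through $\mathbb E_{\widehat{\mathbb P}}[g]-\underline{\mathbb E}_{\mathcal B}[g]\le1$, and this follows from $\operatorname{Lip}(g)\le1/\varepsilon$.

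The rate $n^{-1/q}$ of the grid construction deteriorates as $q$ grows. The optimal exponent $d/s$ instead improves from $d$ at $q=1$ to $d/2$ at $q=2$, and then stays constant.

### 4.2. Total variation balls

A polynomial bound cannot hold uniformly in the dimension. Let $m$ be even, let $\mathcal X$ consist of the unit vectors of $\mathbb R^m$, let $\widehat{\mathbb P}$ be uniform, and let $\varepsilon^q=2^{q/2}/2$. Then $\mathcal B$ is the total variation ball of radius $1/2$, and
$$
N(1/16,\infty)\ge e^{m/32}/(m+1).
$$

To see this, note that $\underline{\mathbb E}_{\mathcal B}[\mathbf 1_S]=0$ for each of the at least $2^m/(m+1)$ sets $S$ of size $m/2$. By Lemma A.2, it suffices to count the laws in $\mathcal B$ needed so that each such $S$ has $\mathbb P(S)\le1/8$ for one of them. For $\mathbb P\in\mathcal B$, the numbers $w_y:=\min\{\mathbb P(y),1/m\}$ sum to at least $1/2$. Thus $\mathbb P(S)\le1/8$ forces $\sum_{y\notin S}w_y-\sum_{y\in S}w_y\ge1/4$. By Hoeffding's inequality, this holds for at most $2^me^{-m/32}$ sets $S$.

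## Appendix A. Proofs and auxiliary results

### A.1. Auxiliary results

For $\lambda\ge0$, put $g^\lambda(y):=\min_{z\in\mathcal X}\{g(z)+\lambda\|z-y\|^q\}$.

**Lemma A.1.** For every $g$ there is $\lambda\ge0$ with $\underline{\mathbb E}_{\mathcal B}[g]=\mathbb E_{\widehat{\mathbb P}}[g^\lambda]-\lambda\varepsilon^q$.

*Proof.* The left side is the value of a feasible and bounded linear program over joint laws with first marginal $\widehat{\mathbb P}$. Take an optimal multiplier for its constraint $\mathbb E\|Z-Y\|^q\le\varepsilon^q$. ∎

**Lemma A.2.** If a finite set $\mathcal F$ satisfies (2.1), there is $\mathcal F'\subset\mathcal B$ with $|\mathcal F'|\le|\mathcal F|$ and $\underline{\mathbb E}_{\mathcal F'}[g]\le\underline{\mathbb E}_{\mathcal B}[g]+2\eta$ for all $g\in\mathcal G_L$.

*Proof.* For each $\mathbb P\in\mathcal F$, (2.1) gives
$$
\max_{g\in\mathcal G_L}\min_{\mathbb P'\in\mathcal B}\big(\mathbb E_{\mathbb P'}[g]-\mathbb E_{\mathbb P}[g]\big)\le\eta.
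$$
Both sets are convex and compact. By the minimax theorem, a single $\mathbb P'\in\mathcal B$ satisfies $\mathbb E_{\mathbb P'}[g]\le\mathbb E_{\mathbb P}[g]+\eta$ for all $g\in\mathcal G_L$. Replace each $\mathbb P$ by such a $\mathbb P'$. ∎

**Lemma A.3 (Midpoint resampling).** Let $(Y,Z)$ be a random pair in $\mathcal X^2$ and let $J\in\mathbb N$. Partition $[0,1]^d$ into $J^d$ cubes of side $1/J$, and let $I$ be the index of the cube containing $(Y+Z)/2$. For each possible value $i$ of $I$, let $(Y_i,Z_i)$ have the conditional law of $(Y,Z)$ given $I=i$. Assume that the family $(Y_i,Z_i)_i$ is independent of $(Y,Z)$. Then $Z_I$ has the law of $Z$, and
$$
\|Y-Z_I\|_{L^q}^s\le\|Y-Z\|_{L^q}^s+q\,(\sqrt d/J)^s.
$$

*Proof.* Given $I$, the pairs $(Y,Z)$ and $(Y_I,Z_I)$ are independent and identically distributed. They are therefore exchangeable, which gives the first assertion. Put
$$
D:=\frac{(Y-Z)+(Y_I-Z_I)}2,\qquad U:=\frac{Y+Z}2-\frac{Y_I+Z_I}2.
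$$
Then $\|D\|_{L^q}\le\|Y-Z\|_{L^q}$ and $\|U\|\le\sqrt d/J$. Moreover, $D+U=Y-Z_I$ and $D-U=Y_I-Z$ have the same law. Hence
$$
\mathbb E\|Y-Z_I\|^q=\mathbb E\Big[\tfrac12\|D+U\|^q+\tfrac12\|D-U\|^q\Big]. \tag{A.1}
$$

Let $q\le2$. By concavity of $t\mapsto t^{q/2}$, the integrand is at most $(\|D\|^2+\|U\|^2)^{q/2}\le\|D\|^q+\|U\|^q$. This proves the claim.

Let $q>2$. By convexity of $t\mapsto t^{q/2}$, the integrand is largest, for given $\|D\|$ and $\|U\|$, when $D$ and $U$ are collinear. The two-point inequality of Bonami (1970) states that
$$
\tfrac12|a+b|^q+\tfrac12|a-b|^q\le\big(a^2+(q-1)b^2\big)^{q/2}\qquad(a,b\in\mathbb R,\ q\ge2).
$$
So the integrand is at most $(\|D\|^2+(q-1)\|U\|^2)^{q/2}$. The triangle inequality in $L^{q/2}$ completes the proof. ∎

The *profile* of a map $T$ between finite sets is the vector of its fibre sizes $(|T^{-1}(z)|)_z$.

**Lemma A.4.** Let $\mathcal X_0\subset\mathcal X$ have $m_0$ elements, and let $1\le k\le m_0$. There is a set $\mathcal T$ of at most $(4m_0/k)^{2k}$ maps $\mathcal X_0\to\mathcal X_0$ with the following property. For all $g$, all $\lambda\ge0$ and all $S\subset\mathcal X_0$ with $1\le|S|\le k$, some $T\in\mathcal T$ satisfies
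$$
g(T(y))+\lambda\|T(y)-y\|^q=\min_{z\in S}\{g(z)+\lambda\|z-y\|^q\}\qquad\text{for all }y\in\mathcal X_0. \tag{A.2}
$$

*Proof.* For each profile with at most $k$ nonzero entries, put into $\mathcal T$ one map that minimizes $\sum_y\|T(y)-y\|^q$ among the maps with this profile. Then
$$
|\mathcal T|\le\binom{m_0}k\binom{m_0+k-1}{k-1}\le\Big(\frac{em_0}k\Big)^k\Big(\frac{2em_0}k\Big)^k\le\Big(\frac{4m_0}k\Big)^{2k}.
$$
Choose any $T_0:\mathcal X_0\to S$ that satisfies (A.2), and let $T\in\mathcal T$ have the same profile. Then $T$ maps into $S$ and $\sum_yg(T(y))=\sum_yg(T_0(y))$. Thus the left sides of (A.2) for $T$ have a sum no larger than that of the right sides. Each left side is at least the corresponding right side, so equality holds for every $y$. ∎

**Lemma A.5.** Let $\varrho:\mathcal X\to\mathcal X$ satisfy $\|\varrho(y)-y\|\le\gamma$ for all $y$, and let its image $\mathcal X_0$ have $m_0$ elements. Let $J\in\mathbb N$ and $k:=\min\{m_0,J^d\}$. There is $\mathcal F\subset\mathcal B$ with $|\mathcal F|\le(4m_0/k)^{4k}$ such that, for all $g$,
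$$
\underline{\mathbb E}_{\mathcal F}[g]-\underline{\mathbb E}_{\mathcal B}[g]\le\gamma\operatorname{Lip}(g)+\bigg(\frac{3q\gamma}\varepsilon+q^2\Big(\frac{\sqrt d}{J\varepsilon}\Big)^s\bigg)\big(\mathbb E_{\widehat{\mathbb P}}[g]-\underline{\mathbb E}_{\mathcal B}[g]\big).
$$

*Proof.* *Step 1: the candidates.* Put
$$
\varepsilon_1:=\big((\varepsilon+2\gamma)^s+q(\sqrt d/J)^s\big)^{1/s},\qquad \varepsilon_2:=\varepsilon_1+\gamma,\qquad t:=1-(\varepsilon/\varepsilon_2)^q.
$$
Concavity of the $s$-th root gives $\varepsilon_2\le\varepsilon+3\gamma+q(\sqrt d/J)^s\varepsilon^{1-s}$. Therefore
$$
t\le q\,\frac{\varepsilon_2-\varepsilon}\varepsilon\le\frac{3q\gamma}\varepsilon+q^2\Big(\frac{\sqrt d}{J\varepsilon}\Big)^s. \tag{A.3}
$$

Let $\widehat{\mathbb P}_0$ be the image of $\widehat{\mathbb P}$ under $\varrho$, and take $\mathcal T$ from Lemma A.4. For $T\in\mathcal T$ and $Y\sim\widehat{\mathbb P}_0$, let $\mathbb P_T$ be the law of $T(Y)$, and let $c(T):=\mathbb E\|T(Y)-Y\|^q$.

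Let $\Sigma$ be the set of probability vectors $p$ on $\mathcal T$ with $\sum_Tp_Tc(T)\le\varepsilon_1^q$. This is a simplex cut by one half-space. Its vertices are vertices of the simplex or interior points of its edges, with at most one per edge. Hence there are at most $|\mathcal T|^2$ of them. Define
$$
\mathcal F:=\Big\{t\,\widehat{\mathbb P}+(1-t)\sum_Tp_T\mathbb P_T\ \Big|\ p\text{ is a vertex of }\Sigma\Big\}.
$$
For $p\in\Sigma$, the law $\sum_Tp_T\mathbb P_T$ is within $W_q$-distance $\varepsilon_1$ of $\widehat{\mathbb P}_0$, and so within $\varepsilon_2$ of $\widehat{\mathbb P}$. Since $W_q^q$ is convex and $(1-t)\varepsilon_2^q=\varepsilon^q$, we have $\mathcal F\subset\mathcal B$.

*Step 2: the error.* Fix $g$. Couple $\widehat{\mathbb P}$ optimally with a minimizer of $\mathbb E_{\mathbb P}[g]$ over $\mathcal B$, and apply $\varrho$ to both coordinates. The resulting pair $(Y,Z)$ satisfies
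$$
Y\sim\widehat{\mathbb P}_0,\qquad\|Y-Z\|_{L^q}\le\varepsilon+2\gamma,\qquad\mathbb E[g(Z)]\le\underline{\mathbb E}_{\mathcal B}[g]+\gamma\operatorname{Lip}(g).
$$
Apply Lemma A.3. Given the family $(Y_i,Z_i)_i$, the variable $Y$ still has law $\widehat{\mathbb P}_0$, while $Z_I$ takes at most $k$ values, all in $\mathcal X_0$. Applying Lemma A.4 conditionally and then averaging gives, for every $\lambda\ge0$,
$$
\min_{T\in\mathcal T}\big\{\mathbb E_{\mathbb P_T}[g]+\lambda c(T)\big\}\le\mathbb E\big[g(Z_I)+\lambda\|Z_I-Y\|^q\big]\le\mathbb E[g(Z)]+\lambda\varepsilon_1^q.
$$
By linear programming duality, $\Sigma$ is nonempty and has a vertex $p$ with $\sum_Tp_T\mathbb E_{\mathbb P_T}[g]\le\mathbb E[g(Z)]$. The corresponding element of $\mathcal F$ has expectation at most
$$
t\,\mathbb E_{\widehat{\mathbb P}}[g]+(1-t)\underline{\mathbb E}_{\mathcal B}[g]+\gamma\operatorname{Lip}(g).
$$
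The claim follows from (A.3). ∎

For the lower bound we need one elementary estimate. Let $e_1$ be the first unit vector. Put $\iota:=0$ if $q\le2$ and $\iota:=1$ if $q>2$.

**Lemma A.6.** Let $\beta\ge1$. There is $C_1=C_1(q,\beta)\ge1$ with the following property. For each $\mu\in[\beta^{-q},2]$, the convex function $\Phi(w):=\mu\|w\|^q-\iota w_1$ on $\mathbb R^d$ has a minimizer $w^*\in[0,\beta^2]\,e_1$, and
$$
C_1^{-1}\|w\|^s\le\Phi(w^*+w)-\Phi(w^*)\le C_1\|w\|^s\qquad\text{whenever }\|w\|\le1/8.
$$

*Proof.* For $q\le2$, take $w^*=0$. For $q>2$, we have $w^*=(q\mu)^{-1/(q-1)}e_1$, so $1/4\le\|w^*\|\le\beta^2$. The eigenvalues of the Hessian of $\Phi$ at $w$ lie between $\mu q\|w\|^{q-2}$ and $\mu q(q-1)\|w\|^{q-2}$. Within distance $1/8$ of $w^*$, they are therefore bounded above and below by positive constants depending only on $q$ and $\beta$. Taylor's formula gives the claim. ∎

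### A.2. Proofs of the results from Section 3

**Proof of Theorem 3.1.** Apply Lemma A.5 with $\varrho$ the identity, $\gamma=0$ and $J=\lceil\sqrt d\,(q^2/\eta)^{1/s}/\varepsilon\rceil$. ∎

**Proof of Theorem 3.2(i).** Take $J:=\lceil\sqrt d\,(2q^2/\eta)^{1/s}/\varepsilon\rceil$ and $\gamma:=\eta/(8qL)$. If $L=\infty$, let $\varrho$ be the identity. Otherwise, partition $[0,1]^d$ into $\lceil\sqrt d/\gamma\rceil^d$ equal cubes, and let $\varrho$ send all states in a cube to one of them.

Suppose that $\operatorname{Lip}(g)\le L$ and $\mathbb E_{\widehat{\mathbb P}}[g]-\underline{\mathbb E}_{\mathcal B}[g]\le1$, as is the case for $g\in\mathcal G_L$. Since $L\varepsilon\ge1$, the error in Lemma A.5 is at most $\eta/8+3\eta/8+\eta/2=\eta$.

For some $C'=C'(d,q)\ge1$ we have $k\le C'K$ and $m_0\le C'M$. The function $x\mapsto x\log(4C'M/x)$ increases on $(0,C'M]$. Hence
$$
\log|\mathcal F|\le4k\log(4C'M/k)\le4C'K\log(4M/K)\le8C'K\log(2M/K).\qquad∎
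$$

**Proof of Theorem 3.2(ii).**

*Step 1: constants and scales.* Put
$$
\beta:=216/\kappa,\qquad\Gamma:=6\beta^2,\qquad C_2:=1152/\kappa,\qquad p:=\Gamma\varepsilon,
$$
and take $C_1$ from Lemma A.6. Since $m=h^{-d}$, we have
$$
\ell_0:=K^{-1/d}=\max\{h,\varepsilon\eta^{1/s}\},\qquad u_0:=M^{-1/d}=\max\{h,\eta/L\}\le\ell_0.
$$
Let $u$ be the least odd multiple of $h$ with $u\ge4C_2u_0$, so that $u\le6C_2u_0$. Set $R:=\lceil\Gamma\ell_0/u_0\rceil$ and $\ell:=Ru$. Then
$$
4\Gamma C_2\ell_0\le\ell\le12\Gamma C_2\ell_0,\qquad R^d\ge\Gamma M/K. \tag{A.4}
$$
For $c_0\le1$ we have $h\le\varepsilon$ and $\ell_0/\varepsilon\le\sqrt{c_0}$. We can therefore choose $c_0$ so small that
$$
3p\le1,\qquad\ell/\varepsilon\le1/(128\,d\,C_1^2). \tag{A.5}
$$
Finally, define
$$
\Delta:=C_2(\ell_0/\varepsilon)^s,\qquad\tau:=\frac{\Delta}{16\,d\,C_1(\ell/\varepsilon)^s}.
$$
These satisfy
$$
C_2\eta\le\Delta\le\tau\le\frac1{4\Gamma},\qquad\frac{2\Delta}u\le\frac L2. \tag{A.6}
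$$
The first three inequalities follow from the definition of $\ell_0$, from (A.5) and from (A.4), respectively. For the last one, $h\le\varepsilon$ and $1/L\le\varepsilon$ give $\Delta/L\le C_2u_0\le u/4$.

*Step 2: the payoffs.* Starting at the origin, cut $(0,1]^d$ into half-open cubes of side $\ell$, and discard the incomplete ones. We call the remaining cubes *cells*. Cut each cell into $R^d$ half-open cubes of side $u$, called *boxes*. Since $u/h$ is odd, each box has a central state. Every state at distance less than $u/2$ from it lies in the same box.

A *marking* $\omega$ selects one box in each cell. Let $\mathcal Z_\omega$ be the set of central states of the marked boxes. Every point of $[0,1]^d$ is within distance $2\sqrt d\,\ell$ of $\mathcal Z_\omega$.

Let $\phi$ be the $3p$-periodic function with $\phi(t)=\min\{p,|t-2p|\}$ on $[0,3p]$. Define
$$
f(z):=\frac\tau\varepsilon\,\phi(z_1),\qquad\psi_\omega(z):=\Delta\min\Big\{1,\frac{2\operatorname{dist}(z,\mathcal Z_\omega)}u\Big\},\qquad g_\omega:=f+\psi_\omega.
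$$
By (A.6), we have $0\le g_\omega\le\tau\Gamma+\Delta\le1$ and $\operatorname{Lip}(g_\omega)\le\tau/\varepsilon+2\Delta/u\le L$. Thus $g_\omega\in\mathcal G_L$.

For $i\in\{0,1\}$, let $\mathcal Y_i$ be the set of states $y$ with
$$
y_1\in(3j+i)p+[p/3,\,2p/3]\quad\text{for some integer }j\ge0\text{ with }3(j+1)p\le1.
$$
There are at least $1/(6p)$ such $j$, and each interval contains at least $p/(6h)$ multiples of $h$. Hence $|\mathcal Y_i|\ge m/36$. The function $\phi$ has slope $-i$ on $(3j+i)p+[0,p]$, so
$$
f(z)=f(y)-i\,\tau\,\frac{z_1-y_1}\varepsilon\qquad\text{if }y\in\mathcal Y_i\text{ and }\|z-y\|\le p/3. \tag{A.7}
$$

*Step 3: the price of transport.* Fix $\omega$, write $g=g_\omega$, and take $\lambda$ from Lemma A.1. We claim that
$$
\mu:=\lambda\varepsilon^q/\tau\in[\beta^{-q},2].
$$
Since $g\ge f$, $\operatorname{Lip}(f)\le\tau/\varepsilon$ and $W_1\le W_q$, we have $\underline{\mathbb E}_{\mathcal B}[g]\ge\mathbb E_{\widehat{\mathbb P}}[f]-\tau$. Also $g\le f+\tau$. By Lemma A.1, every pair $(Y,Z)$ in $\mathcal X^2$ with $Y\sim\widehat{\mathbb P}$ therefore satisfies
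$$
\mathbb E[f(Y)]-\tau+\lambda\varepsilon^q\le\mathbb E[g^\lambda(Y)]\le\mathbb E[f(Z)]+\tau+\lambda\,\mathbb E\|Z-Y\|^q. \tag{A.8}
$$
The choice $Z=Y$ gives $\mu\le2$.

Next, pick a multiple $\sigma$ of $h$ in $[\beta\varepsilon/2,\beta\varepsilon]$. Let $Z=Y+\sigma e_1$ if $Y\in\mathcal Y_1$, and $Z=Y$ otherwise. Since $\sigma\le p/3$, we have $Z\in\mathcal X$, and (A.7) gives
$$
\mathbb E[f(Y)-f(Z)]\ge\frac\kappa{36}\cdot\frac{\beta\tau}2=3\tau.
$$
Now (A.8) yields $\tau\le\lambda(\beta\varepsilon)^q$, which proves the claim.

*Step 4: nearly optimal moves end in a nearby marked box.* Take $\Phi$ and $w^*$ from Lemma A.6 for this $\mu$. Put $v:=\varepsilon w^*$, so that $\|v\|\le p/6$. Define the slack
$$
\Lambda(y,z):=g(z)+\lambda\|z-y\|^q-g^\lambda(y)\ge0.
$$
Call a pair $(y,z)$ *good* if $y\in\mathcal Y_\iota$, $\|z-y\|\le p/3$ and $\Lambda(y,z)\le\Delta/4$. We claim that for every good pair,
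$$
z\text{ lies in a marked box},\qquad\|z-y-v\|\le8dC_1^2\ell. \tag{A.9}
$$

Let $y\in\mathcal Y_\iota$. By (A.7),
$$
f(z)+\lambda\|z-y\|^q=f(y)+\tau\,\Phi\big((z-y)/\varepsilon\big)\qquad\text{whenever }\|z-y\|\le p/3.
$$
The point $y+v$ lies in $[0,1]^d$, so some $z^*\in\mathcal Z_\omega$ satisfies $\|z^*-y-v\|\le2\sqrt d\,\ell\le\varepsilon/8$. In particular $\|z^*-y\|\le p/3$. Since $\psi_\omega(z^*)=0$, Lemma A.6 and the definition of $\tau$ give
$$
g^\lambda(y)\le f(y)+\tau\Phi(w^*)+\tau C_1(2\sqrt d\,\ell/\varepsilon)^s\le f(y)+\tau\Phi(w^*)+\Delta/4.
$$
For a good pair $(y,z)$ and $w:=(z-y-v)/\varepsilon$, it follows that
$$
\psi_\omega(z)+\tau\big(\Phi(w^*+w)-\Phi(w^*)\big)\le\Lambda(y,z)+\Delta/4\le\Delta/2.
$$
Both terms on the left are nonnegative. The first gives $\operatorname{dist}(z,\mathcal Z_\omega)\le u/4$, so $z$ lies in a marked box. The second gives
$$
\Phi(w^*+w)-\Phi(w^*)\le8dC_1(\ell/\varepsilon)^s.
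$$
Put $\rho:=8dC_1^2\ell/\varepsilon$, which is at most $1/16$ by (A.5). By convexity, $\Phi$ is nondecreasing along rays from $w^*$. If $\|w\|>\rho$, Lemma A.6 would therefore give
$$
\Phi(w^*+w)-\Phi(w^*)>\rho^s/C_1\ge8dC_1(\ell/\varepsilon)^s,
$$
a contradiction. This proves (A.9).

*Step 5: a nearly worst-case law charges many marked boxes.* Say that $\mathbb P\in\mathcal B$ *serves* $\omega$ if $\mathbb E_{\mathbb P}[g_\omega]\le\underline{\mathbb E}_{\mathcal B}[g_\omega]+2\eta$. Suppose that it does, and let $\pi$ be an optimal coupling of $\widehat{\mathbb P}$ and $\mathbb P$. By Lemma A.1,
$$
\int\Lambda\,d\pi\le\mathbb E_{\mathbb P}[g]+\lambda\varepsilon^q-\mathbb E_{\widehat{\mathbb P}}[g^\lambda]\le2\eta.
$$
Markov's inequality gives
$$
\pi(\Lambda>\Delta/4)\le\frac{8\eta}\Delta\le\frac\kappa{144},\qquad\pi(\|z-y\|>p/3)\le\frac3\Gamma\le\frac\kappa{144}.
$$
Define the measure
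$$
\pi_0(y,z):=\frac{\kappa}{m\,\widehat{\mathbb P}(y)}\,\pi(y,z)\le\pi(y,z).
$$
Its first marginal gives mass $\kappa/m$ to each state. So the good pairs have $\pi_0$-mass at least $\kappa/36-2\kappa/144=\kappa/72$.

Let $S$ be a marked box. The good pairs with $z\in S$ have $\pi_0$-mass at most $\mathbb P(S)$. By (A.9), their origins $y$ lie in a cube of side $16dC_1^2\ell+u$, which contains at most $(18dC_1^2\ell/h)^d$ states. Their mass is therefore also at most $C_3\ell^d$, where $C_3:=(18dC_1^2)^d$.

Write $S_j(\omega)$ for the marked box of the $j$-th cell. We have shown that if $\mathbb P$ serves $\omega$, then
$$
\sum_j\min\Big\{1,\frac{\mathbb P(S_j(\omega))}{C_3\ell^d}\Big\}\ge t:=\frac\kappa{72\,C_3\ell^d}. \tag{A.10}
$$
This condition no longer involves $\lambda$ or $v$.

*Step 6: counting.* Fix $\mathbb P\in\mathcal B$ and choose $\omega$ uniformly at random. The summands in (A.10) are independent and take values in $[0,1]$. Their means add up to at most $\nu:=R^{-d}/(C_3\ell^d)$. By (A.4),
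$$
\frac{e\nu}t=\frac{72e}{\kappa R^d}\le\frac K{2M}.
$$
Their sum $X$ satisfies $\mathbb E[e^{\theta X}]\le\exp(\nu(e^\theta-1))$ for $\theta\ge0$. Taking $e^\theta=t/\nu$, we see that (A.10) has probability at most $(e\nu/t)^t\le(K/(2M))^t$.

By Lemma A.2, some set of at most $N(\eta,L)$ laws in $\mathcal B$ serves every marking. Hence $N(\eta,L)\ge(2M/K)^t$. By (A.4), we have $t\ge cK$ with $c:=\kappa/(72C_3(12\Gamma C_2)^d)$. ∎

**Proof of Theorem 3.4.** (i) Let $V:=\max_aQ^*(\cdot,a)$ and $\theta:=(\varepsilon/\sqrt d)^q\le1$. We first bound $\operatorname{osc}(V)$, as is done for total variation balls by Shi et al. (2023). Each ball $\mathcal B(x,a)$ contains $(1-\theta)\widehat{\mathbb P}(x,a)+\theta\delta_{y_0}$, where $y_0$ minimizes $V$. Therefore, for every $x$,
$$
\alpha\min V\le V(x)\le1+\alpha\big((1-\theta)\max V+\theta\min V\big).
$$
Thus $\operatorname{osc}(V)\le1+(1-\theta)\operatorname{osc}(V)$, and so $\operatorname{osc}(r(x,a,\cdot)+\alpha V)\le2/\theta$.

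Apply Theorem 3.2(i) to each ball, with $L=\infty$ and error $\theta\eta/2$. This replaces $K$ by a number between $K$ and $(2/\theta)^{d/s}K$, which gives the stated cardinality. After shifting and rescaling the payoffs, we obtain $\|\mathcal H^{\mathcal F}Q^*-Q^*\|_\infty\le\eta$. The contraction property yields (3.1).

(ii) Fix $a_0\in A$ and put $\mathcal F_0:=\bigcup_x\mathcal F(x,a_0)\subset\mathcal B$. For $g\in\mathcal G_\infty$, take $r(x,a,y):=g(y)$. Then $Q^*$ is the constant $\underline{\mathbb E}_{\mathcal B}[g]/(1-\alpha)$. By the fixed-point equation, $w:=\min_xQ^{\mathcal F}(x,a_0)$ satisfies $w\ge\underline{\mathbb E}_{\mathcal F_0}[g]+\alpha w$. With (3.1), this gives
$$
\underline{\mathbb E}_{\mathcal B}[g]\le\underline{\mathbb E}_{\mathcal F_0}[g]\le(1-\alpha)w\le\underline{\mathbb E}_{\mathcal B}[g]+\eta.
$$
Hence $|\mathcal F_0|\ge N(\eta,\infty)$. For $c_0'\le c_0$, Theorem 3.2(ii) implies
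$$
\max_x\log|\mathcal F(x,a_0)|\ge cK\log(2m/K)-\log m.
$$
Now $\log m\le(1+\log_2K)\log(2m/K)$ and $K\ge1/c_0'$. Choose $c_0'$ so small that $1+\log_2K\le cK/2$ for all such $K$. The claim follows with $c'=c/2$. ∎

**Proof of Theorem 3.6.** (i) Let $\mathcal Y$ be the support of $\widehat{\mathbb P}$. For $j\in\mathbb N$, choose costs $c_j$ on $\mathcal Y\times\mathcal X$ with
$$
0\le c_j(y,z)-\|y-z\|^q\le\varepsilon^q/j,
$$
such that the sums $\sum_yc_j(y,T(y))$ are distinct for distinct maps $T:\mathcal Y\to\mathcal X$. This only requires avoiding finitely many hyperplanes. Call $T$ *cheapest* if it minimizes this sum among the maps with its profile. There are at most $\binom{2m-1}m$ profiles, and each has exactly one cheapest map.

The stochastic matrices $\pi$ from $\mathcal Y$ to $\mathcal X$ form a product of simplices. Its vertices are the maps, and each vertex lies on at most $m(m-1)$ edges. Let $\Sigma_j$ be the subset defined by
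$$
\sum_{y,z}\widehat{\mathbb P}(y)\pi(y,z)c_j(y,z)\le\varepsilon^q.
$$
Every vertex of $\Sigma_j$ is a map or an interior point of an edge, with at most one per edge. Keep those vertices that are cheapest maps or lie inside an edge issuing from a cheapest map. Let $\mathcal F_j$ be the set of the corresponding laws $\widehat{\mathbb P}\pi$. Then $\mathcal F_j\subset\mathcal B$ and $|\mathcal F_j|\le m^2\binom{2m-1}m$.

Let $g$ be injective. Take a vertex $\pi$ that minimizes $\mathbb E_{\widehat{\mathbb P}\pi}[g]$ over $\Sigma_j$, with multiplier $\lambda\ge0$. Let $T$ be $\pi$ itself if $\pi$ is a map, and an endpoint of its edge otherwise. By complementary slackness, $T(y)$ minimizes $g(z)+\lambda c_j(y,z)$ for every $y\in\mathcal Y$. If $\lambda>0$, summing over $y$ shows that $T$ is cheapest. If $\lambda=0$, then $T$ is constant and is the only map with its profile. In both cases $\widehat{\mathbb P}\pi\in\mathcal F_j$.

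Mix an optimal matrix for the unperturbed problem with the identity map, giving the latter weight $1/j$. The result lies in $\Sigma_j$. Consequently
$$
\underline{\mathbb E}_{\mathcal F_j}[g]\le\underline{\mathbb E}_{\mathcal B}[g]+\operatorname{osc}(g)/j.
$$
By continuity, this holds for all $g$. By compactness, a subsequence of $(\mathcal F_j)$ converges to a set $\mathcal F\subset\mathcal B$ with at most $m^2\binom{2m-1}m$ elements. It satisfies $\underline{\mathbb E}_{\mathcal F}=\underline{\mathbb E}_{\mathcal B}$, so its convex hull is $\mathcal B$.

(ii) Rescale the states to $\{1,\dots,m\}$. There are $\binom{2m-1}m-1$ nondecreasing maps $T:\mathcal X\to\mathcal X$ other than the identity. For each of them, $\sum_y(T(y)-y)^2$ is an integer between $1$ and $m(m-1)^2$. Hence at least $m^{-3}\binom{2m-1}m$ of these maps share one value. Define $\varepsilon>0$ by writing this value as $m\varepsilon^2$.

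Fix such a map $T$, and let $n_z:=|\{y\mid T(y)\le z\}|$. Choose $g$ with $g(z+1)-g(z)=2(n_z-z)$. The increment of $z\mapsto g(z)+(z-y)^2$ from $z$ to $z+1$ equals $2(n_z-y)+1$. It is positive if $T(y)\le z$ and negative otherwise. Thus $T(y)$ is the unique minimizer of this function.

For every pair with $Y\sim\widehat{\mathbb P}$ and $\mathbb E(Z-Y)^2\le\varepsilon^2$, we obtain
$$
\mathbb E[g(Z)]+\varepsilon^2\ge\mathbb E\big[g(Z)+(Z-Y)^2\big]\ge\mathbb E[g(T(Y))]+\varepsilon^2,
$$
and equality throughout forces $Z=T(Y)$. The law of $T(Y)$ is therefore the unique minimizer of $\mathbb E_{\mathbb P}[g]$ over $\mathcal B$, and so it is a vertex. Distinct nondecreasing maps give distinct laws. ∎
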